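# Sharp limits on the smoothing radius of distributed zeroth-order Frank–Wolfe for convex problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributed zeroth-order Frank–Wolfe algorithm of Hou, Zeng and Chen combines coordinate-wise central differences with recursive momentum. Its analysis requires a smoothing radius of order $1/(\sqrt n\,k)$ at iteration $k$ in dimension $n$, far below what the bias of the differences calls for. This paper shows that, in high dimension, no deterministic retuning removes this restriction.

We consider $N$ agents with smooth convex losses, and normalize the smoothness constant, the diameter and the gradient bound to one. We allow arbitrary deterministic step sizes, momentum weights and radii $\rho_k\ge\rho$. For $\epsilon\le c/N$ and $n\ge\epsilon^{-6}$, expected error $\epsilon$ requires
$$\Omega\Big(\frac1{N\epsilon^2}+\frac{\sqrt n\,\rho}{N^2\epsilon^4}\Big)$$
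iterations in the worst case, and is unattainable when $\sqrt n\rho\ge C\epsilon$. The bound is tight under exact averaging when $\sqrt n\rho\le c\epsilon$.

With the original step sizes and the largest radius originally allowed, the worst-case error after $K$ iterations is $\Theta(k_0/\sqrt K)$ once $n$ and $K$ are large enough, where $k_0$ is of the order of the inverse spectral gap. Thus the exponential dependence on $k_0$ in the published bound becomes linear, but there is no speedup in $N$. Finally, a random shift of the query points removes the extra iterations on a network with fixed spectral gap whenever $\sqrt n\rho\le c\epsilon$ and $\epsilon\le c/N$.

**Keywords:** Zeroth-order optimization, Projection-free method, Recursive momentum, Smoothing radius, Lower bounds

## 1 Introduction

Frank–Wolfe (FW) methods handle constraints through a linear minimization oracle (LMO). Gradient tracking lets them run over a network [16], and recursive momentum [5] lets them use one sample per iteration [10]. Hou, Zeng and Chen [9] obtained a gradient-free version, DSZO-FW, which accesses only a stochastic zeroth-order oracle (SZO). It solves smooth convex problems with $\mathcal O(n/\epsilon^2)$ function values per agent.

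Both theorems of [9] restrict the radius of the central differences by
$$\rho_k\le\frac{r}{\sqrt n\,(k+2)},\qquad r=(1+2k_0\sqrt N)\,d. \tag{1}$$
Here $d$ is the diameter of the feasible set, and $k_0$ is of the order of the inverse spectral gap. The centralized method of Akhtar and Rajawat [1] uses a rule of the same form. For a fixed network, (1) ends with a radius of order $\epsilon^2/\sqrt n$. Yet the bias of the estimator is only $\mathcal O(\sqrt n\rho)$ [3], which suggests that $\epsilon/\sqrt n$ should suffice. The difference matters because finite differences amplify rounding errors by $1/\rho$.

The closest earlier results are upper bounds. Analyses of variance reduction with coordinate-wise differences pay either an additive term $\sqrt n\rho$ or a factor $\sqrt n$ when they compare two estimates [1, 9, 12, 14]. The zeroth-order lower bounds of [6] leave the radius unrestricted, and the FW lower bounds of [4, 8, 11] do not involve finite differences. To our knowledge, it was not known whether a condition such as (1) is necessary.

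**Table 1** Worst-case SZO calls per agent needed for error $\epsilon$

| Method | $b\le c\theta$ | $C\theta\le b\le c\epsilon$ | $b\ge C\epsilon$ |
|---|---|---|---|
| DSZO-FW, steps of [9], $\rho_k=\rho$ | $\Theta(n/\theta)$ | $\Theta(n^2/\theta)$ | unattainable |
| DSZO-FW, best schedule with $\rho_k\ge\rho$ | $\Theta(n/\theta)$ | $\Theta(nb/\theta^2)$ | unattainable |
| Shifted DSZO-FW, steps of [9], $\rho_k=\rho$ | $\mathcal O(n/\theta)$ | $\mathcal O(n/\theta)$ | not studied |

\* Here $b=\sqrt n\rho$ and $\theta=N\epsilon^2$. The table assumes normalized convex problems, exact averaging, $\epsilon\le c/N$ and $n\ge\epsilon^{-6}$.

For smooth convex losses, normalized as in Sect. 3.1, the contributions are as follows.

- We construct convex losses on which the estimator is unbiased, but on which recursive momentum accumulates its finite-difference errors as a random walk.
- For the original step sizes and regular radii, we determine the worst-case error for $n\ge130$ after a transient, up to factors that depend only on the spectral gap. With equality in (1) and $n\ge (r/d)^2$, the bounds match up to absolute constants on every network. There is then no linear speedup, in contrast with unconstrained first-order recursive momentum [17].
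- We prove lower bounds for all deterministic schedules. Under the assumptions of Table 1, the complexity $\mathcal O(n/(N\epsilon^2))$ requires $\rho=\mathcal O(N\epsilon^2/\sqrt n)$, and we find the cost of exceeding this threshold.
- We show that a random shift, shared by the two estimates in each momentum update, removes this cost without additional queries.

Section 2 states the problem and the algorithms. Section 3 contains the results, and Sect. 4 applies them to two cases. Section 5 concludes. The longer proofs are in the Appendix.

**Notations** The symbols $c,C$ denote positive absolute constants that may change between occurrences, and $c_\lambda,C_\lambda$ may also depend on the parameter $\lambda$ of Assumption 1. The norm $\|\cdot\|$ is Euclidean or spectral. For a stack $U=(U^1,\dots,U^N)$ of vectors, put $\|U\|_N^2=\frac1N\sum_i\|U^i\|^2$ and $\|U\|_*^2=\mathbb E\|U\|_N^2$. Matrices of size $N\times N$ act on the agent index, and $J=\frac1N\mathbf 1\mathbf 1^{\mathrm T}$. We write $A_k=k(k+1)$.

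## 2 Problem statement and algorithm design

### 2.1 Problem statement

A network of $N$ agents with weight matrix $W=[w_{ij}]$ solves
$$h^*=\min_{x\in\mathcal X}h(x),\qquad h=\frac1N\sum_{i=1}^NH_i,\qquad H_i(x)=\mathbb E[h_i(x,\xi^i)],$$
where $\mathcal X\subset\mathbb R^n$. Agent $i$ can draw a sample $\xi^i$ and evaluate $h_i(\cdot,\xi^i)$. It replaces gradients by
$$\hat\nabla_\rho f(x)=\sum_{j=1}^n\frac{f(x+\rho e_j)-f(x-\rho e_j)}{2\rho}\,e_j .$$

### 2.2 Algorithm design

A *schedule* consists of deterministic numbers $\gamma_k,\beta_k\in(0,1]$ and $\rho_k>0$, shared by the agents, with $\beta_1=1$. It may depend on $n$, $W$, the horizon and the target accuracy, and it need not be monotone. The *original steps* of [9] are
$$\gamma_k=\frac2{k+2},\qquad \beta_k=\frac2{k+1}. \tag{2}$$

**Algorithm 1** DSZO-FW and its shifted variant

**Input:** $x_1^i\in\mathcal X$ and $g_0^i=s_0^i=0$. For $k=1,\dots,K$, agent $i$ performs the following steps.

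1. Mix the iterates: $v_k^i=\sum_jw_{ij}x_k^j$.
2. Draw $\xi_k^i$. In DSZO-FW, set $\zeta_k^i=0$. In the shifted variant, draw $\zeta_k^i\in\mathbb R^n$ with independent coordinates of density $\frac12e^{-|t|}$.
3. With $\tilde G_1^i=0$, compute
$$G_k^i=\hat\nabla_{\rho_k}h_i(v_k^i+\rho_k\zeta_k^i,\xi_k^i),\qquad \tilde G_k^i=\hat\nabla_{\rho_{k-1}}h_i(v_{k-1}^i+\rho_{k-1}\zeta_k^i,\xi_k^i),$$
$$g_k^i=(1-\beta_k)g_{k-1}^i+I_k^i,\qquad I_k^i=G_k^i-(1-\beta_k)\tilde G_k^i. \tag{3}$$
4. Track the average estimate:
$$s_k^i=\sum_jw_{ij}\big(s_{k-1}^j+g_k^j-g_{k-1}^j\big). \tag{4}$$
5. Take $z_k^i\in\operatorname{argmin}_{z\in\mathcal X}\langle s_k^i,z\rangle$ and set $x_{k+1}^i=(1-\gamma_k)v_k^i+\gamma_kz_k^i$.

As in [9], the error is measured at the average $\bar x_{K+1}=\frac1N\sum_ix_{K+1}^i$.

*Remark 1* Equation (4) merges the two tracking equations of [9] and applies them from $k=1$. The estimate at the previous iterate uses the previous radius, as in the proofs of [9]. Both variants make at most $4n$ SZO calls per agent and iteration.

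## 3 Assumptions and convergence analysis

### 3.1 Assumptions and facts

**Assumption 1** $W$ is nonnegative and doubly stochastic, and $\lambda:=\|W-J\|<1$.

Put $\chi=1/(1-\lambda)$. The least positive integer $k_0$ with $\lambda\le(k_0/(k_0+1))^2$ satisfies $\chi/2\le k_0\le3\chi$. We call the case $\lambda=0$ *exact averaging*. It includes $N=1$.

**Assumption 2** Every $h_i(\cdot,\xi)$ is convex and $L$-smooth on $\mathbb R^n$.

Smoothness outside $\mathcal X$ is needed because the queries may leave $\mathcal X$.

**Assumption 3** $\mathcal X$ is compact and convex, with diameter at most $d$.

**Assumption 4** $\mathbb E\|\nabla h_i(x,\xi^i)\|^2\le l^2$ on $\mathcal X$, and all random draws are independent.

Throughout, we take $L=d=l=1$. Any instance can be brought to this form by measuring lengths in units of $d$ and values in units of $d\max\{Ld,l\}$.

Given $n$, $W$ and a schedule, let $\mathcal E_K$ be the supremum of $\mathbb E[h(\bar x_{K+1})]-h^*$ for DSZO-FW over all such instances, initial points and LMO selection rules. Define $\mathcal E_K^{\rm sh}$ in the same way for the shifted variant.

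**Fact 1** *If $f$ is $1$-smooth and $D=\|x-x'\|$, then*
$$\|\hat\nabla_\rho f(x)-\nabla f(x)\|\le\tfrac12\sqrt n\rho,\qquad \|\hat\nabla_\rho f(x)-\hat\nabla_{\rho'}f(x)\|\le\tfrac12\sqrt n|\rho-\rho'|,$$
$$\|\hat\nabla_\rho f(x)-\hat\nabla_\rho f(x')\|\le D+\sqrt n\min\{\rho,D\}.$$

*Proof* We have
$$[\hat\nabla_\rho f(x)]_j=\frac12\int_{-1}^1\partial_jf(x+t\rho e_j)\,dt. \tag{5}$$
Bounding each coordinate gives the first two claims, and also bounds the third difference by $\sqrt nD$. The first claim bounds that difference by $D+\sqrt n\rho$. □

The next fact uses the stability of the Laplace density under translation, which is familiar from online learning [13] and differential privacy [7].

**Fact 2** *If $F$ is continuously differentiable and $\zeta$ has independent coordinates of density $\frac12e^{-|t|}$, then $\mathbb E\|\hat\nabla_1F(\zeta)\|^2\le e\,\mathbb E\|\nabla F(\zeta)\|^2$.*

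*Proof* For $|t|\le1$, the density of $\zeta+te_j$ is at most $e$ times that of $\zeta$. By (5) and Jensen's inequality, $\mathbb E\big([\hat\nabla_1F(\zeta)]_j^2\big)\le e\,\mathbb E\big(\partial_jF(\zeta)^2\big)$. Sum over $j$. □

### 3.2 Convergence analysis

The output is a convex combination of $\bar x_1$ and the averaged LMO answers, with weights
$$\alpha_0=\prod_{t=1}^K(1-\gamma_t),\qquad \alpha_k=\gamma_k\prod_{t=k+1}^K(1-\gamma_t).$$
The first lemma follows the error decomposition of [9], but applies to every schedule.

**Lemma 1** *Define $\Gamma_1=1$ and $\Gamma_{k+1}=\lambda(1-\gamma_k)\Gamma_k+\gamma_k$. In both variants, $\|v_k-v_{k-1}\|_N\le2\Gamma_k$ for $k\ge2$.*

*Suppose that the conditional second moment of $G_k^i-\nabla h_i(v_k^i,\xi_k^i)$, given the past, is at most $b_k^2$. Suppose also that $\|G_k-\tilde G_k\|_*\le m_k$ for $k\ge2$. With $m_1=b_0=Q_0=T_0=0$, put*
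$$Q_k^2=(1-\beta_k)^2Q_{k-1}^2+\big(\beta_k(1+b_k)+m_k\big)^2,$$
$$T_k=\lambda\big(T_{k-1}+\beta_k(2+b_k+b_{k-1}+Q_{k-1})+m_k\big).$$
*Then*
$$\mathbb E[h(\bar x_{K+1})]-h^*\le\alpha_0+\sum_{k=1}^K\alpha_k\Big(\gamma_k+\Gamma_k+b_k+T_k+\frac{Q_k}{\sqrt N}\Big). \tag{6}$$

**Lemma 2** *Use the steps (2). Then $\Gamma_k\le2\chi/k$. Suppose that $K\ge N\chi^2$, $\sigma\ge1$, and*
$$b_k\le \frac{Kb}{k},\qquad m_k\le\frac\sigma k+\frac{Kb}{k^2}\qquad(k\le K).$$
*Then the right side of (6) is at most $C(b+\sigma/\sqrt{NK})$.*

These lemmas are proved in Appendices 1.1 and 1.2. The next two give lower bounds for DSZO-FW, for any $W$ and any schedule with $\rho_k\ge\rho$ for all $k\le K$.

**Lemma 3** *If $n\ge3$, then $\mathcal E_K\ge c\min\{1,\sqrt n\rho\}$ and $\sum_{k}\alpha_k^2\le C\mathcal E_K+1/n$.*

**Lemma 4** *There are absolute constants $c_1,c_2>0$ with the following property. Let $n\ge130$ and $\kappa\in\{0,1\}$, where $\kappa=1$ is allowed only if $n\ge10N^2K^2$. There is a set $\mathcal C\subset\{1,\dots,K\}$ with $\sum_{k\in\mathcal C}\alpha_k\ge\frac12-\alpha_0$ such that the sequences*
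$$\mu_k=c_1\big(\kappa\gamma_k+\sqrt n\min\{\rho,\gamma_k\}\big)\mathbf 1_{k\in\mathcal C},$$
$$V_1=1,\qquad V_{k+1}=\beta_{k+1}^2+(1-\beta_{k+1})^2(V_k+\mu_k^2) \tag{7}$$
*satisfy, for every $\eta\in(0,1]$,*
$$\mathcal E_K\ge c_2\eta\Big(\alpha_0+\sum_{k:\,V_k\ge2N\eta^2}\alpha_k\Big). \tag{8}$$
*For the steps (2), one may take $\mathcal C=\{1,\dots,K\}$.*

The proofs are in Appendices 1.4 and 1.5. In the instance behind Lemma 4, FW oscillates across a hyperplane. Each crossing reverses the finite-difference error in a constant fraction of all coordinates. The momentum correction then adds the two errors instead of cancelling them.

Call the radii *regular* if $\rho_k$ is nonincreasing and $k\rho_k$ is nondecreasing. This covers constant radii, multiples of $k^{-a}$ with $0\le a\le1$, and equality in (1).

**Theorem 1** (*Original steps*) *Let Assumptions 1–4 hold. Use the steps (2) and regular radii, and put*
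$$\Psi(u)=\sqrt n\rho_K+\frac{u+\sqrt n\min\{K\rho_K,u\}}{\sqrt{NK}}.$$
*If $n\ge130$ and $K\ge3$, then $\mathcal E_K\ge c\min\{1,\Psi(1)\}$. If $K\ge N\chi^2$, then $\mathcal E_K\le C\Psi(\chi)$.*

**Corollary 1** *Let Assumptions 1–4 hold, use the steps (2), and let $K\ge\max\{3,N\chi^2\}$. All radii satisfying (1) give $\mathcal E_K\le Ck_0/\sqrt K$. With equality in (1) and $n\ge\max\{130,r^2\}$, we also have $\mathcal E_K\ge ck_0/\sqrt K$.*

Both statements are proved in Appendix 1.6.

*Remark 2* The constant in Theorem 1 of [9] is at least of order $2^{k_0}N$. Corollary 1 shows that, after the transient, the optimal dimension-free constant under (1) is of order $k_0$. The smaller radius $1/(\sqrt n(k+2))$ gives error $\mathcal O(\chi/\sqrt{NK})$ by Theorem 1. Hence the factor $\sqrt N$ in (1) cancels the linear speedup.

We now optimize over schedules. Let $K^*(\epsilon,\rho)$ be the least $K$ for which some schedule with all $\rho_k\ge\rho$ has $\mathcal E_K\le\epsilon$. Put $\Lambda=1$ if $\lambda=0$, and $\Lambda=\sqrt{\ln(e+1/\rho)}$ otherwise.

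**Theorem 2** (*All schedules*) *Let Assumptions 1–4 hold, $0<\epsilon\le c/N$ and $n\ge1/\epsilon$. Write $b=\sqrt n\rho$ and $\theta=N\epsilon^2$.*

(a) *If $b\ge C\epsilon$, then $K^*=\infty$.*

(b) *We have*
$$K^*\ge\frac c\theta\Big(1+\min\Big\{\sqrt n,\frac{b^2}{\epsilon\theta}\Big\}\Big),\qquad\text{and}\qquad K^*\ge\frac c\theta\Big(1+\frac b\theta\Big)\quad\text{if }n\ge\epsilon^{-6}.$$

(c) *If $\Lambda b\le c_\lambda\epsilon$, then*
$$K^*\le\frac{C_\lambda}\theta\Big(1+\min\Big\{\sqrt n,\frac{\Lambda b}\theta\Big\}\Big).$$

The proof is in Appendix 1.7. The last theorem shows that the loss in part (b) comes from where the queries are placed.

**Theorem 3** (*Shifted queries*) *Let Assumptions 1–4 hold. With the steps (2), regular radii and $K\ge N\chi^2$,*
$$\mathcal E_K^{\rm sh}\le C\Big(\sqrt n\rho_K+\frac\chi{\sqrt{NK}}\Big).$$

The proof is in Appendix 1.8.

*Remark 3* Another way to randomize finite differences is to use a random orthonormal basis, as in [15]. The shift keeps the coordinate directions and costs $\mathcal O(n)$ arithmetic operations. Its queries lie at a typical distance of order $\sqrt n\rho_k$ from the iterate.

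## 4 Illustrative examples

The following are consequences of the theorems; no simulations are used.

### 4.1 A constant radius with the original steps

Fix $\lambda$, and let $\rho_k=\rho$, $n\ge130$ and $\epsilon\le c/N$. The second term of $\Psi(1)$ decreases until $K\approx1/b$, increases until $K\approx1/\rho$, and then decreases again. For $K\le1/\rho$, it equals
$$\frac{1+bK}{\sqrt{NK}}\ge2\sqrt{b/N}.$$
If $b\le c_\lambda\theta$, Theorem 1 gives error $\epsilon$ after $\mathcal O_\lambda(1/\theta)$ iterations. If $C\theta\le b\le c\epsilon$, the displayed inequality rules out $K\le1/\rho$, and $\Theta_\lambda(n/\theta)$ iterations are needed. Thus changing the radius by a constant factor can multiply the worst-case cost by $n$.

### 4.2 One agent with the coarsest useful radius

Let $N=1$, $\epsilon^{-1}\le n\le\epsilon^{-2}$ and $\rho=c\epsilon/\sqrt n$, with $\epsilon$ small. The original steps need $\Theta(n^2/\epsilon^2)$ function values. By Theorem 2, the best schedule needs $\Theta(n^{3/2}/\epsilon^2)$. By Theorem 3, the shifted variant needs $\mathcal O(n/\epsilon^2)$.

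## 5 Conclusions

For high-dimensional convex problems, DSZO-FW needs a radius quadratic in the target accuracy to keep its query complexity. No deterministic schedule avoids this requirement, but a random shift of the queries does.

The lower bounds concern DSZO-FW, and do not cover other methods or schedules that adapt to the observations. Theorem 2 leaves a gap for intermediate radii when $n<\epsilon^{-6}$. When $\lambda>0$, its upper bound also carries the factor $\Lambda$ and constants depending on $\lambda$.

## Appendix

### 1.1 Proof of Lemma 1

*Proof* Let $D_k=\|v_k-Jv_k\|_N$. Then $D_1\le\lambda$ and $D_{k+1}\le\lambda((1-\gamma_k)D_k+\gamma_k)$, so $D_k\le\lambda\Gamma_k$. The identity
$$v_{k+1}-v_k=(1-\gamma_k)(Wv_k-v_k)+\gamma_k(Wz_k-v_k)$$
gives $\|v_{k+1}-v_k\|_N\le2(1-\gamma_k)D_k+\gamma_k\le2\Gamma_{k+1}$.

Let $\mathbb E_k$ condition on the draws before iteration $k$. In both variants, $\mathbb E_k\tilde G_k=\mathbb E_{k-1}G_{k-1}$ for $k\ge2$. Hence $Y_k=g_k-\mathbb E_kG_k$ satisfies
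$$Y_k=(1-\beta_k)Y_{k-1}+(I_k-\mathbb E_kI_k),\qquad \|I_k\|_*\le\beta_k(1+b_k)+m_k.$$
The increments are martingale differences and are conditionally independent across agents. Therefore $\|Y_k\|_*\le Q_k$ and $\|JY_k\|_*\le Q_k/\sqrt N$.

It follows that $\|g_{k-1}\|_*\le1+b_{k-1}+Q_{k-1}$. Since $g_k-g_{k-1}=I_k-\beta_kg_{k-1}$, equation (4) gives $\|s_k-Js_k\|_*\le T_k$. It also gives $Js_k=Jg_k$. Thus
$$\frac1N\sum_i\mathbb E\|s_k^i-\nabla h(\bar x_k)\|\le T_k+\frac{Q_k}{\sqrt N}+b_k+\Gamma_k.$$

By convexity and the choice of $z_k^i$,
$$\langle\nabla h(\bar x_k),z_k^i-\bar x_k\rangle\le h^*-h(\bar x_k)+\|s_k^i-\nabla h(\bar x_k)\|.$$
Smoothness now yields
$$h(\bar x_{k+1})-h^*\le(1-\gamma_k)(h(\bar x_k)-h^*)+\frac{\gamma_k}N\sum_i\|s_k^i-\nabla h(\bar x_k)\|+\frac{\gamma_k^2}2.$$
Take expectations and iterate, using $h(\bar x_1)-h^*\le1$. □

### 1.2 Proof of Lemma 2

*Proof* We have $A_k\Gamma_k=\lambda A_{k-1}\Gamma_{k-1}+2k$, which gives $\Gamma_k\le2\chi/(k+1)$. Moreover, $\alpha_0=2/A_{K+1}$ and $\alpha_k=2(k+1)/A_{K+1}\le4k/K^2$. The terms of (6) other than $Q_k$ and $T_k$ therefore total at most $C(b+\chi/K)$.

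Since $1-\beta_k=A_{k-1}/A_k$,
$$A_k^2Q_k^2=\sum_{t\le k}A_t^2\big(\beta_t(1+b_t)+m_t\big)^2\le C(\sigma^2k^3+K^2b^2k).$$
Thus $Q_k\le C(\sigma k^{-1/2}+Kbk^{-3/2})$, and $\sum_k\alpha_kQ_k\le C(\sigma+b)/\sqrt K$.

The input to the recursion for $T$ at time $t$ is at most $C(\sigma/t+Kb/t^2)$. Using $\sum_{k\ge t}k\lambda^{k-t}\le t\chi+\chi^2$, we obtain
$$\sum_k\alpha_kT_k\le C\Big(\frac{\sigma\chi}K+\frac{\sigma\chi^2\ln(eK)}{K^2}+\frac{b\chi\ln(eK)}K+\frac{b\chi^2}K\Big).$$
This is at most $C(\sigma\chi/K+b)$ because $\chi\le\sqrt K$. Finally, $\chi/K\le1/\sqrt{NK}$. □

### 1.3 Technical tools for the lower bounds

We construct instances with $d\le3$, $L\le4$ and $l\le12$. Replacing $\mathcal X$ by $\mathcal X/3$ and each loss $f$ by $f(3\,\cdot)/36$ normalizes them. A run on the normalized instance corresponds to a run on the original one with radii $3\rho_k\ge\rho$, and its error is divided by $36$. The constructions use only that all radii are at least $\rho$. We may therefore work before normalization and keep the notation $\rho_k$.

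Split $y\in\mathbb R^{3M}$ into $M$ triples. Let $P$ be the orthogonal projection that subtracts from each triple its mean. For $\omega\in\{\pm1\}^M$, define
$$q_\omega(w)=\sum_{m=1}^M\omega_m\sum_{j=1}^3w_{m,j}|w_{m,j}|,\qquad \hat\omega=\frac{\omega\otimes(1,1,1)}{\sqrt{3M}}.$$
Then $\|\hat\omega\|=1$ and $P\hat\omega=0$. The nonzero entries of $Pe_{m,j}$ are $\frac23,-\frac13,-\frac13$, so
$$\|Pe_{m,j}\|^2=\tfrac23,\qquad q_\omega(\pm\rho Pe_{m,j})=\pm\tfrac29\rho^2\omega_m. \tag{9}$$

**Lemma 5** *Define $f_\omega(0,0)=0$ and, elsewhere,*
$$f_\omega(a,w)=\frac{a^2+\|w\|^2}2+\frac{a\,q_\omega(w)}{8\sqrt{a^2+\|w\|^2}}.$$
*This function is convex and $2$-smooth. At a point with $Py=0$, the central differences of $f_\omega(a,Py)$ with radius $\rho$ equal $a$ in the first coordinate and $\varphi_\rho(a)\hat\omega$ in the block $y$, where*
$$\varphi_\rho(a)=\frac{\sqrt{3M}\,a\rho}{36\sqrt{a^2+2\rho^2/3}},\qquad |\varphi_\rho(a)|\ge c\sqrt M\min\{|a|,\rho\}.$$

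*Proof* For $v=(a,w)\ne0$, put $u=v/\|v\|$, $\psi=a/\|v\|$ and $e_\perp=e_1-\psi u$. Then
$$\nabla\psi=\frac{e_\perp}{\|v\|},\qquad \nabla^2\psi=-\frac{e_\perp u^{\mathrm T}+ue_\perp^{\mathrm T}+\psi(\mathrm{Id}-uu^{\mathrm T})}{\|v\|^2}.$$
Since $e_\perp\perp u$, these have norms at most $1/\|v\|$ and $2/\|v\|^2$. Also $|q_\omega|\le\|v\|^2$, $\|\nabla q_\omega\|\le2\|v\|$, and $\nabla q_\omega$ is $2$-Lipschitz.

By the product rule, $\nabla(\psi q_\omega)$ is locally Lipschitz away from zero, with derivative of norm at most $2+4+2=8$ almost everywhere. It extends continuously by zero at the origin, so it is globally $8$-Lipschitz. This proves convexity and smoothness of $f_\omega$.

Probes in the coordinate $a$ see only $a^2/2$. For probes in $y$, the quadratic term cancels and (9) gives the formula. □

### 1.4 Proof of Lemma 3

*Proof* Let $M=\lfloor n/3\rfloor$ and $\omega=(1,\dots,1)$. On the unit ball, give all agents the deterministic loss
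$$\tfrac12\|Py\|^2+\tfrac12q_\omega(Py)-\eta\langle\hat\omega,y\rangle,\qquad \eta=\min\{1,\sqrt{3M}\rho/18\},$$
where $y$ consists of the first $3M$ coordinates. This loss is convex and $2$-smooth. Start every agent at $-\hat\omega$.

By (9), the estimate there is $(\sqrt{3M}\rho_k/9-\eta)\hat\omega$, a positive multiple of $\hat\omega$. With identical deterministic inputs, (3) and (4) give $s_k^i=G_k^i$. The iterates therefore never move, and their error is at least $2\eta$.

For the second claim we use the sparsity argument of [11]. Minimize $\|x\|^2/2$ over the standard simplex, starting at a common vertex, and let the LMO return the optimal vertex of least index. All agents choose the same vertex at each step. Hence $\|\bar x_{K+1}\|^2\ge\sum_k\alpha_k^2$, whereas $h^*=1/(2n)$. □

### 1.5 Proof of Lemma 4

*Proof* **The instance.** Put $M=\lfloor(n-2)/4\rfloor$, so that $M\ge\max\{32,n/5\}$. Write
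$$x=(a,\tau,y,u)\in\mathbb R\times\mathbb R\times\mathbb R^{3M}\times\mathbb R^M,$$
with up to three further coordinates that the losses ignore. Let $\mathcal X$ be the product of $[-1,1]$ in the coordinate $a$ and the unit ball in all other coordinates.

A sample consists of independent uniform $\omega,\omega'\in\{\pm1\}^M$ and $\iota\in\{1,\dots,M\}$. Every agent has the loss
$$f_\omega(a,Py)+\langle\hat\omega',y\rangle+\frac\kappa2(a+u_\iota)^2-\eta\tau. \tag{10}$$
It is convex and $4$-smooth, with gradient norm at most $8$ on $\mathcal X$. Its mean is a nonnegative quadratic form in $(a,y,u)$ minus $\eta\tau$. Thus central differences are unbiased, $h^*=-\eta$, and
$$h(x)-h^*\ge\eta(1-\tau). \tag{11}$$
Start all agents at $a_1=3/4$, with the other coordinates zero. If the $a$-component of its input is zero, let the LMO choose $a=-1$. We set $\operatorname{sgn}0=1$.

**The trajectory.** Define the deterministic sequences
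$$a_{k+1}=(1-\gamma_k)a_k-\gamma_k\operatorname{sgn}a_k,\qquad \varphi_k=\varphi_{\rho_k}(a_k).$$
For $\kappa=1$, let $\Omega_0$ be the event that all $NK$ sampled indices $\iota$ are distinct. Its probability is at least $1-(NK)^2/(2M)\ge3/4$. For $\kappa=0$, let $\Omega_0$ be the whole probability space.

On $\Omega_0$, every $v_k^i$ has first coordinate $a_k$, satisfies $Py=0$, and has $u$ supported on indices drawn before iteration $k$. Indeed, if this holds through iteration $k$, Lemma 5 gives
$$G_k^i=\big((1+\kappa)a_k,\ -\eta,\ \hat\omega'+\varphi_k\hat\omega,\ \kappa a_ke_\iota\big),$$
with the sample of agent $i$ at iteration $k$. For $k\ge2$, the vector $\tilde G_k^i$ is the same with $a_{k-1},\varphi_{k-1}$ in place of $a_k,\varphi_k$.

The first two components of $s_k^i$ are therefore $(1+\kappa)a_k$ and $-\eta$. Its $y$-part lies in $\ker P$, and its $u$-part is supported on the indices already drawn. The LMO returns $-\operatorname{sgn}a_k$ in the first coordinate and the normalized negative of the remaining components in the ball. This completes the induction.

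**Crossings.** Let $\mathcal C=\{k\le K:\operatorname{sgn}a_{k+1}\ne\operatorname{sgn}a_k\}$. Then
$$|a_{k+1}|=\begin{cases}\gamma_k-(1-\gamma_k)|a_k|,&k\in\mathcal C,\\ (1-\gamma_k)|a_k|-\gamma_k,&k\notin\mathcal C.\end{cases}$$
Bound the first line by $(1-\gamma_k)|a_k|+\gamma_k$ and iterate. This gives
$$0\le|a_{K+1}|\le\alpha_0+\sum_{k\in\mathcal C}\alpha_k-\sum_{k\ge1,\ k\notin\mathcal C}\alpha_k,$$
so $\sum_{k\in\mathcal C}\alpha_k\ge\frac12-\alpha_0$. For the steps (2), substitution shows that $a_k=(-1)^{k+1}(2k+1)/(2A_k)$. In that case every step is a crossing, and this sequence produces no ties.

For $k\in\mathcal C$ with $k<K$, we have $a_ka_{k+1}\le0$, $\varphi_k\varphi_{k+1}\le0$, and
$$|a_k|+|a_{k+1}|\ge\gamma_k,\qquad |\varphi_k|+|\varphi_{k+1}|\ge c\sqrt n\min\{\rho,\gamma_k\}. \tag{12}$$

**Accumulated noise.** Put $a_0=\varphi_0=0$. On $\Omega_0$, the $(y,u)$-part of $I_t^j$ is
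$$\big(\beta_t\hat\omega'+(\varphi_t-(1-\beta_t)\varphi_{t-1})\hat\omega,\ \ \kappa(a_t-(1-\beta_t)a_{t-1})e_\iota\big). \tag{13}$$
Let $\delta_t^2$ be the sum of the squares of its three scalar coefficients. Then $\delta_1^2\ge1$. For a sufficiently small $c_1$, (12) gives
$$\delta_{k+1}^2\ge\beta_{k+1}^2+(1-\beta_{k+1})^2\mu_k^2.$$
With $\pi_{k,t}=\prod_{m=t+1}^k(1-\beta_m)$, it follows that $\sum_{t\le k}\pi_{k,t}^2\delta_t^2\ge V_k$.

Fix $i$ and $k$. By linearity of (3) and (4), $s_k^i=\sum_{t\le k}\sum_j\Phi_{t,j}I_t^j$ with deterministic coefficients. When all agents receive the same inputs, $s_k^i=g_k^i$. Hence $\sum_j\Phi_{t,j}=\pi_{k,t}$, and Cauchy–Schwarz gives
$$S^2:=\sum_{t,j}\Phi_{t,j}^2\delta_t^2\ge V_k/N.$$
Split $S^2=S_y^2+S_u^2$ according to the two parts of (13). On $\Omega_0$, the $u$-part of $s_k^i$ has squared norm exactly $S_u^2$.

On the same event, the $y$-part has squared norm $M^{-1}\sum_mZ_m^2$. Here the $Z_m$, defined on the whole probability space by (13), are independent Rademacher sums of variance $S_y^2$. Since $\mathbb EZ_m^4\le3S_y^4$, Chebyshev's inequality gives
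$$\mathbb P\Big(M^{-1}\sum_mZ_m^2<S_y^2/2\Big)\le8/M\le1/4.$$
Thus, with probability at least $1/2$, the event $\Omega_0$ holds and the $(y,u)$-part of $s_k^i$ has squared norm at least $V_k/(2N)$.

If $V_k\ge2N\eta^2$, the $\tau$-coordinate of $z_k^i$ is then at most $1/\sqrt2$. It is always at most $1$, and the initial $\tau$-coordinate is zero. Averaging with the weights $\alpha_k$ and using (11) proves (8). □

### 1.6 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1* By Fact 1, Lemma 1 applies with
$$b_k=\sqrt n\rho_k,\qquad m_k=2\Gamma_k+\sqrt n\min\{\rho_k,2\Gamma_k\}+\tfrac12\sqrt n|\rho_k-\rho_{k-1}|. \tag{14}$$
Regularity gives $\rho_k\le K\rho_K/k$ for $k\le K$, and
$$0\le\rho_{k-1}-\rho_k\le\frac{\rho_k}{k-1}\le\frac{2K\rho_K}{k^2}\qquad(2\le k\le K). \tag{15}$$
The upper bound follows from Lemma 2 with $b=\sqrt n\rho_K$ and $\sigma=4(\chi+\sqrt n\min\{K\rho_K,\chi\})$.

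For the lower bound, apply Lemma 4 with $\kappa=0$ and $\rho=\rho_K$. Recursion (7) becomes
$$A_k^2V_k=\sum_{t\le k}4t^2+\sum_{t<k}A_t^2\mu_t^2,\qquad \mu_t\ge c_1\sqrt n\min\{\rho_K,1/K\}.$$
For $K/2\le k\le K$ we have $k\ge2$, and so
$$V_k\ge\underline V:=c\big(1+n\min\{K\rho_K,1\}^2\big)/K.$$
These iterations have total weight $1-A_{\lceil K/2\rceil}/A_{K+1}\ge1/2$. Take $\eta=\min\{1,\sqrt{\underline V/(2N)}\}$ in (8), and combine the result with the first claim of Lemma 3. □

*Proof of Corollary 1* Under (1), the first inequality of Fact 1 permits $b_k=r/k$ and $m_k=(4\chi+r)/k$. Apply Lemma 2 with $b=r/K$ and $\sigma=4\chi+r$. Since $r\le3k_0\sqrt N$ and $K\ge N$, the error is at most $Ck_0/\sqrt K$.

With equality in (1) and $n\ge r^2$, we have $K\rho_K\le1$. Hence $\Psi(1)\ge cr/\sqrt{NK}\ge ck_0/\sqrt K$. Since $k_0/\sqrt K\le3$, Theorem 1 gives the lower bound. □

### 1.7 Proof of Theorem 2

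*Proof* Part (a) follows from Lemma 3.

**Part (b).** Suppose that $\mathcal E_K\le\epsilon$. Lemma 3 and $n\ge1/\epsilon$ give $b\le C\epsilon$ and $\sum_k\alpha_k^2\le C_3\epsilon$ for an absolute constant $C_3$. The iterations with $\alpha_k>16C_3\epsilon$ therefore have total weight at most $1/16$.

Apply Lemma 4 with any allowed $\kappa$ and with $\eta=16\epsilon/c_2$. Its conditions $\eta\le1$ and $n\ge130$ hold because $\epsilon$ is small. By (8), $\alpha_0$ and the weights of iterations with $V_k\ge2N\eta^2$ total at most $1/16$. Consequently,
$$\mathcal S=\{k\in\mathcal C:V_k<2N\eta^2,\ \alpha_k\le16C_3\epsilon\}$$
has total weight at least $3/8$. Note that $V_k\le C\theta$ on $\mathcal S$.

We track the precision $1/V_k$, as in the information form of the Kalman filter [2]. For every $\beta$ and $U>0$, we have $\beta^2+(1-\beta)^2U\ge U/(1+U)$. Thus (7) implies
$$\frac1{V_{k+1}}\le1+\frac1{V_k}-\ell_k,\qquad \ell_k:=\frac{\mu_k^2}{V_k(V_k+\mu_k^2)}.$$
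An iteration adds at most one unit of precision, whatever the momentum weight. Summing, and using $\ell_K\le1/V_K$, gives
$$\frac1{V_k}\le k,\qquad \sum_{k=1}^K\ell_k\le K. \tag{16}$$
Since $\mathcal S$ is nonempty, $K\ge c/\theta$.

For $k\in\mathcal S$, put $\nu_k=\kappa\alpha_k+\sqrt n\min\{\rho,\alpha_k\}$. Then $\mu_k\ge c_1\nu_k$ because $\gamma_k\ge\alpha_k$. Also $\nu_k^2\le C\epsilon^2\le C\theta$. As $\ell_k$ increases with $\mu_k$ and decreases with $V_k$, we get $\ell_k\ge c\nu_k^2/\theta^2$. Combining (16) with $K\ge|\mathcal S|$ yields
$$K\ge c\sum_{k\in\mathcal S}\Big(1+\frac{\nu_k^2}{\theta^2}\Big). \tag{17}$$
We bound each summand as follows.

- If $\alpha_k\le\rho$, it is at least $2\alpha_k\sqrt n/\theta$.
- If $\alpha_k>\rho$ and $\kappa=0$, it is at least $b^2/\theta^2\ge c\alpha_kb^2/(\epsilon\theta^2)$.
- If $\alpha_k>\rho$ and $\kappa=1$, it is at least $(\alpha_k+b)^2/\theta^2\ge4\alpha_kb/\theta^2$.

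Taking $\kappa=0$ in (17) proves the first bound.

Now let $n\ge\epsilon^{-6}$. If $n\ge10N^2K^2$, take $\kappa=1$. Since $b/\theta\le C/\epsilon\le C\sqrt n$, (17) gives $K\ge cb/\theta^2$. Otherwise,
$$K>\frac{\sqrt n}{\sqrt{10}\,N}\ge\frac c{N\epsilon^3}\ge\frac{cb}{\theta^2}.$$
This proves the second bound.

**Part (c).** Take $\rho_k=\rho$, and divide $K=Rp$ iterations into $R$ periods of length $p$. Put
$$H=1+\min\{\sqrt n,\Lambda bR\},\qquad B=2H\sqrt p.$$
In period $j$, use $\beta_k=\min\{1,B/(jp)\}$, except that $\beta_1=1$. Set $\gamma_{jp}=2/(j+2)$ and all other step sizes to zero. With the choices (14), the right side of (6) is continuous in the step sizes. It therefore suffices to make it smaller than $\epsilon$ and then replace the zeros by small positive numbers.

The calculation of $\Gamma$ in Appendix 1.2 gives
$$\Gamma_{(j-1)p+1+t}\le\lambda^t\min\{1,2\chi/j\},\qquad 0\le t<p,$$
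where $0^0=1$. Moreover, $\sum_{t\ge0}\min\{\rho,2\lambda^t\}^2\le C_\lambda\Lambda^2\rho^2$. Hence, over period $j$,
$$\sum m_k^2\le C_\lambda\big(j^{-2}+\min\{nj^{-2},\Lambda^2b^2\}\big)\le\frac{C_\lambda H^2}{j^2},\qquad \sum\beta_k^2\le\frac{5H^2}{j^2}.$$
Since $b\le1$, it follows that
$$Q_{jp}^2\le e^{-2B/j}Q_{(j-1)p}^2+C_\lambda H^2/j^2.$$
Using $B\ge2$, we obtain
$$Q_{jp}^2\le\frac{C_\lambda H^2}{(j+1)^2}\sum_{t=1}^j\Big(\frac{t+1}{j+1}\Big)^{2B-2}\le C_\lambda H^2\Big(\frac1{j^2}+\frac1{Bj}\Big).$$

Throughout period $j$, each of $Q_{k-1}$, $\beta_k$ and $m_k$ is thus at most $C_\lambda H/j$. So is the input to the recursion for $T$, because $\beta_k\le1$. Since $j/\lceil t/p\rceil\le1+jp-t$ for $t\le jp$, we get $T_{jp}\le C_\lambda H/j$.

The only nonzero weights are $\alpha_0=2/A_{R+1}$ and $\alpha_{jp}=2(j+1)/A_{R+1}$. The right side of (6) is therefore at most
$$b+C_\lambda\Big(\frac HR+\sqrt{\frac H{NR\sqrt p}}\Big).$$
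For a sufficiently small $c'\in(0,1]$ depending only on $\lambda$, this is less than $\epsilon$ provided that
$$b\le\epsilon/2,\qquad H/R\le c'\epsilon,\qquad H/(R\sqrt p)\le c'\theta. \tag{18}$$

Assume $\Lambda b\le c'\epsilon/2$, and recall that $\theta\le\epsilon$. The choice $p=1$, $R=\lceil2\sqrt n/(c'\theta)\rceil$ satisfies (18) with $K\le C_\lambda\sqrt n/\theta$.

Alternatively, take
$$D=\max\{\Lambda b,c'\theta/2\},\qquad R=\lceil1/D\rceil,\qquad p=\lceil(2D/(c'\theta))^2\rceil.$$
Then $H/R\le2D$, so (18) holds with $K\le C_\lambda D/\theta^2$. The better of the two choices proves the claim. □

### 1.8 Proof of Theorem 3

*Proof* Since $\mathbb E\|\zeta_k^i\|^2=2n$, Fact 1 permits $b_k=2\sqrt n\rho_k$ in Lemma 1. For $k\ge2$, condition on the past and on $\xi_k^i$, and put
$$F(u)=\frac{h_i(v_k^i+\rho_ku,\xi_k^i)}{\rho_k}-\frac{h_i(v_{k-1}^i+\rho_{k-1}u,\xi_k^i)}{\rho_{k-1}}.$$
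Then $G_k^i-\tilde G_k^i=\hat\nabla_1F(\zeta_k^i)$, and smoothness gives
$$\|\nabla F(u)\|\le\|v_k^i-v_{k-1}^i\|+|\rho_k-\rho_{k-1}|\,\|u\|.$$
By Fact 2, we may take
$$m_k=\sqrt e\,\big(2\Gamma_k+\sqrt{2n}\,|\rho_k-\rho_{k-1}|\big).$$
In view of (15), Lemma 2 applies with $\sigma=7\chi$ and $b=5\sqrt n\rho_K$. □
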